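\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{theorem*}{Theorem}
\newtheorem*{corollary*}{Corollary}
\newtheorem*{lemma*}{Lemma}

\def\Z{\mathbb Z}
\def\R{\mathbb R}
\def\cA{\mathcal A}
\def\cC{\mathcal C}
\def\cD{\mathcal D}
\def\cE{\mathcal E}
\def\cK{\mathcal K}
\def\cM{\mathcal M}
\def\tP{\widetilde P}
\DeclareMathOperator{\cp}{cap}

\begin{document}

\title{Small boundaries of the random walk range in dimensions $d\geq3$:\\
sharp large deviations and a spherical droplet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\partial R_N$ be the inner boundary of the range of the simple random walk
on $\Z^d$, $d\geq 3$. We find the asymptotics of
$\ln P(|\partial R_N|\leq m)$, with the exact constant, when
$N^{(d-1)/(d+1)}\ll m\ll N$ and when $m$ is a fixed fraction of the mean.
In the first regime the answer is $-\kappa N^{1-1/d}m^{-1/d}$ with $\kappa$ explicit,
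and the conditioned range is close in volume to a Euclidean ball with radius of
order $(Nm)^{1/2d}$. Consequently, for $N^{-2/d}\ll\beta\ll1$, the walk penalised by
$\exp(-\beta|\partial R_N|)$ condenses, in the same sense, to a ball with radius of order
$(N/\sqrt\beta)^{1/(d+1)}$. The proof uses the martingale of Donsker and Varadhan twice:
together with the minimax theorem to control the local time, and summed over the sites
to recover the boundary from the local time.
\end{abstract}

A random walk which is forced to visit few sites is by now well understood.
Donsker and Varadhan \cite{DV2} computed the free energy of the walk penalised by
the size of its range. Bolthausen \cite{BO} proved that in the plane this range becomes a disc.
Berestycki and Cerf \cite{BC} and Ding, Fukushima, Sun and Xu \cite{DFSX} obtained
the ball in every dimension. Van den Berg, Bolthausen and den Hollander \cite{BBH} found the
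rate function for a Wiener sausage whose volume is a fraction of its mean.

Less is known when the size of the range is replaced by the size of its boundary,
although this was the initial motivation of \cite{BC}.
Berestycki and Yadin \cite{BY} proposed the penalisation $\exp(-\beta|\partial R_N|)$, in continuous time,
as a model of a Wulff crystal. For $\beta$ bounded away from $0$, they found the scale
$(N/\beta)^{1/(d+1)}$, with two--sided bounds on the diameter for $d=2$ and one--sided bounds
on the diameter and the volume for $d\geq3$. Biskup and Procaccia \cite{BP} proved a
shape theorem for a planar variant when $N\to\infty$ and then $\beta\to\infty$.
Okada \cite{OK} proved a law of large numbers for $|\partial R_N|$.
Asselah and Schapira \cite{AS1,AS2} studied its fluctuations and its downward
deviations for $d\geq3$. They showed how the walk folds in order to shrink its boundary,
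but their bounds do not identify the constant in the exponent.

We compute this constant here, and we follow the deviations down to the scale
$N^{(d-1)/(d+1)}$. Below the scale $N$ a new exponent appears. The walk then builds a solid
droplet, surrounded by a porous layer which is much thinner than the droplet and much thicker than
the lattice spacing. The droplet and the layer have comparable costs, so no large
deviation principle at a single scale can describe both. The martingale minimax inequality of
Cerf \cite{CE} is well suited to this situation, because it holds at each finite time and
for each convex set, however many constraints define that set.
\smallskip

\noindent
{\bf The model.}
Let $(S_t)_{t\geq0}$ be the discrete time simple random walk on $\Z^d$, $d\geq3$, started from $0$,
and let $\pi$ be its transition kernel. We set
$$\ell_N(x)=\sum_{t=0}^{N-1}1_{\{S_t=x\}}\,,\qquad R_N=\{S_0,\dots,S_{N-1}\}\,.$$
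The boundary $\partial R_N$ is the set of the sites of $R_N$ having a neighbour outside $R_N$.
The capacity of a finite set $K$ is $\cp K=\sum_{z\in K}e_K(z)$, where $e_K(z)$ is the probability
that the walk started from $z$ never returns to $K$.
Let $V_K(x)$ be the indicator that $R_N$ does not meet $x+K$.
Let $\cK$ be the collection of the subsets of $\{z\in\Z^d:|z|\leq1\}$ other than $\varnothing$ and $\{0\}$.
By inclusion and exclusion,
\begin{equation}\label{inex}
1_{\{x\in\partial R_N\}}=\sum_{K\in\cK}(-1)^{|K|+1}\,V_K(x)\,.
\end{equation}
Accordingly we define
$$W(u)=\sum_{K\in\cK}(-1)^{|K|+1}e^{-u\cp K}\,,\qquad \nu=W'(0)\,.$$
The number $W(u)$ is the probability that the origin belongs to the boundary of Sznitman's
random interlacement at level $u$ \cite{SZ1}. Hence $W(0)=0$ and, for a neighbour $e$ of $0$ and $u>0$,
$$0<e^{-u\cp\{e\}}-e^{-u\cp\{0,e\}}\leq W(u)\leq\min\big(1,\,2d\,e^{-u\cp\{0\}}\big)\,.$$
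In particular $\nu>0$. The classical limit $|R_N-K|/N\to\cp K$ and \eqref{inex} show that
$|\partial R_N|/N\to\nu$ almost surely.

We write $\cE(\phi)=\frac1{2d}\int_{\R^d}|\nabla\phi|^2$ and we define
$$I(\theta)=\inf\Big\{\cE(\phi):\phi\in H^1(\R^d),\ \int\phi^2=1,\ \int W(\phi^2)\leq\theta\Big\}\,,
\qquad
\sigma=\sqrt{\frac2d}\int_0^\infty\sqrt{W(t^2)}\,dt\,.$$
Let $s_d$ be the area of the unit sphere, and let $\lambda$ be the principal Dirichlet eigenvalue of
$-\Delta/2d$ in the unit ball. The function
\begin{equation}\label{cost}
t>0\ \mapsto\ \lambda\,t^{-2}+\tfrac14\,\sigma^2s_d^2\,t^{2d-2}
\end{equation}
has a unique minimiser $\rho$, and we call $\kappa$ its minimum:
$$\rho=\Big(\frac{4\lambda}{(d-1)\,\sigma^2s_d^2}\Big)^{1/2d}\,,\qquad
\kappa=\frac{d}{d-1}\,\frac{\lambda}{\rho^2}\,.$$
We measure the distance from the range to the balls of radius $t$ by
$$\Delta_N(t)=t^{-d}\inf_{x\in\R^d}\big|\,R_N\,\triangle\,\{y\in\Z^d:|y-x|\leq t\}\,\big|\,.$$
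The notation $a\ll a'$ means that $a/a'\to0$ as $N\to\infty$. Here is our main result.

\begin{theorem*}
Let $d\geq3$.

\noindent{\rm(i)} If $N^{(d-1)/(d+1)}\ll m\ll N$, then
$$\lim_{N\to\infty}\ \frac{m^{1/d}}{N^{1-1/d}}\,\ln P\big(|\partial R_N|\leq m\big)=-\kappa\,.$$
Moreover, for any $\eta>0$, there exists $c(\eta)>0$, depending only on $\eta$ and $d$, such that
$$\limsup_{N\to\infty}\ \frac{m^{1/d}}{N^{1-1/d}}\,
\ln P\Big(|\partial R_N|\leq m,\ \Delta_N\big(\rho\,(Nm)^{1/2d}\big)\geq\eta\Big)\leq-\kappa-c(\eta)\,.$$

\noindent{\rm(ii)} The function $I$ is finite, positive and continuous on $]0,\nu[$, and for $\theta$ in this interval,
$$\lim_{N\to\infty}\ \frac1{N^{1-2/d}}\,\ln P\big(|\partial R_N|\leq\theta N\big)=-I(\theta)\,.$$
\end{theorem*}

\noindent
No logarithm is lost at either end of the window in (i). At the upper end, a diagonal
argument between (i) and (ii) gives $I(\theta)\sim\kappa\,\theta^{-1/d}$ as $\theta\to0$.
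If instead $m\ll N^{(d-1)/(d+1)}$, the conclusion of (i) is false: by the isoperimetric inequality,
a set with volume of order $(Nm)^{1/2}$ then has more than $m$ boundary sites.

We turn to the penalised walk, whose law is given by
$$dP_{N,\beta}=\frac1{Z_{N,\beta}}\,e^{-\beta|\partial R_N|}\,dP\,,\qquad
Z_{N,\beta}=E\big(e^{-\beta|\partial R_N|}\big)\,.$$

\begin{corollary*}
Let $d\geq3$ and set
$\varrho_{N,\beta}=\rho\,(\kappa/d)^{1/(2d+2)}\,(N/\sqrt\beta\,)^{1/(d+1)}$.
If $\beta=\beta(N)$ satisfies $N^{-2/d}\ll\beta\ll1$, then
$$\ln Z_{N,\beta}\sim-(d+1)\Big(\frac\kappa d\Big)^{\frac d{d+1}}\beta^{\frac1{d+1}}N^{\frac{d-1}{d+1}}\,,$$
and $P_{N,\beta}\big(\Delta_N(\varrho_{N,\beta})\geq\eta\big)\to0$ for any $\eta>0$.
For a given $\eta>0$, this last convergence also holds for every fixed $\beta>0$ smaller than some $\beta_0(\eta)>0$.
\end{corollary*}

\noindent
So the crystal of Berestycki and Yadin becomes round at high temperature. Its radius
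involves $\sqrt\beta$ where the low temperature scale involves $\beta$, and $\sigma\sqrt\beta$ plays the role of the
surface tension. These results have three limitations. The plane is not treated.
The shape is controlled in volume and not in the Hausdorff distance.
For a fixed $\beta$, the shape is only located up to an error which vanishes with $\beta$.

Let us indicate where the ingredients come from. The formula for $I$ is modelled on that of \cite{BBH}.
Sznitman \cite{SZ2} obtained related variational problems for local functionals of random interlacements.
The constant $\sigma$ arises as in the Modica--Mortola theory of diffuse interfaces \cite{MO}.
Replacing a local observable by a function of a density, outside an event of superexponentially small probability,
is the strategy of \cite{KOV} and \cite{BBH}. Lower bounds through a tilted walk are used in \cite{BO,BY}.
The main new tool is the vacancy lemma below. It performs the replacement in any prescribed region,
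with an error proportional to the time spent near that region. This is what gives access to a layer
where the walk spends a vanishing fraction of its time.
\smallskip

\noindent
{\bf The scales.}
Until the proof of the corollary, we suppose that $N^{(d-1)/(d+1)}\ll m\leq N$, and we set
$$n=(Nm)^{1/2d}\,,\qquad r=\frac m{n^{d-1}}\,,\qquad
v=\frac N{n^2}=\frac m{r^2}=\frac{n^{2d-2}}m\,,\qquad b=\lfloor r^{3/4}\rfloor\,.$$
These are the size of the droplet, the thickness of the layer, the speed $N^{1-1/d}m^{-1/d}$ and a smoothing
length. We have $r\to\infty$, $v\geq N^{1-2/d}$ and
$$n/r=n^d/m=N/n^d=(N/m)^{1/2}\,.$$
A sequence of events is called negligible if $v^{-1}$ times the logarithm of their probability tends to $-\infty$.
The constants $c,C$ depend only on $d$, unless a subscript indicates otherwise. All the estimates are for $N$ large enough.
\smallskip

\noindent
{\bf The minimax bound.}
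For $h:\Z^d\to\R$ with finite support, we set
$$\cD(h)=\sum_xh(x)\,(h-\pi h)(x)=\frac1{2d}\sum_x\sum_{i=1}^d\big(h(x+e_i)-h(x)\big)^2\,.$$
We call profile a non--negative function on $T=[-N,N]^d\cap\Z^d$ with sum $N$, extended by $0$ outside~$T$.
The next lemma is the inequality of \cite{CE}, with the test functions regularised as in
\cite[Proposition~3.3]{BC} so that the starting point can be fixed.

\begin{lemma*}[minimax]
For any convex set $\cC$ of profiles,
$P(\ell_N\in\cC)\leq N^C\exp\big(-\inf_{\ell\in\cC}\cD(\sqrt\ell\,)\big)$.
\end{lemma*}

\noindent
We may suppose that $\cC$ is closed and non--empty. Let $\alpha=(N|T|)^{-1/2}$. We consider the functions $u=e^\psi$
which take their values in $[\alpha,\alpha+\sqrt N]$ and are equal to $\alpha$ outside $T$. We put
$\Phi(\psi,\ell)=\sum\ell\,\ln(u/\pi u)$.
The process $u(S_t)\prod_{s<t}(u/\pi u)(S_s)$ is a martingale \cite{DV1}, so
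$E\,e^{\Phi(\psi,\ell_N)}\leq1+\sqrt N/\alpha$, and
$$P(\ell_N\in\cC)\leq(1+\sqrt N/\alpha)\,\exp\Big(-\sup_\psi\,\inf_{\ell\in\cC}\Phi(\psi,\ell)\Big)\,.$$
The map $\Phi$ is continuous, linear in $\ell$, and concave in $\psi$ by H\"older's inequality.
Both variables range over compact convex sets, so the supremum and the infimum can be exchanged \cite{FA}.
Given $\ell=h^2$ with $h\geq0$, the choice $u=h+\alpha$ and the inequality $\ln x\geq1-1/x$ yield
$$\Phi(\psi,\ell)\geq\sum\frac{h^2}{h+\alpha}\,(h-\pi h)\geq\cD(h)-2\alpha\sum h\geq\cD(h)-2\,.$$
This proves the lemma.
\smallskip

\noindent
{\bf The smoothed local time.}
Let $\omega$ be the probability density on $\R^d$ proportional to $\exp(-\sqrt{1+|x|^2})$, and let
$\omega_b=b^{-d}\omega(\cdot/b)$. For $x\in\R^d$ and a profile $\ell$, we set
$$k(x)=\int_{[-1/2,1/2]^d}\omega_b(x+z)\,dz\,,\qquad B^\ell(x)=\sum_y\ell(y)\,k(x-y)\,,\qquad B=B^{\ell_N}\,.$$
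Then $\int B^\ell=N$, and the functions $\ln k$ and $\ln B^\ell$ are Lipschitz with constant $1/b$. We claim that
\begin{equation}\label{smooth}
\cE\big(\sqrt{B^\ell}\,\big)\leq(1+C/b)\,\cD(\sqrt\ell\,)\,.
\end{equation}
Indeed, let $k_i(x)$ be the integral of $\omega_b(x+\cdot)$ over the face $z_i=-1/2$ of the unit cube. Then $\int k_i=1$ and
$\partial_iB^\ell(x)=\sum_y(\ell(y+e_i)-\ell(y))\,k_i(x-y)$. With $h=\sqrt\ell$, the Cauchy--Schwarz inequality gives
$$\big(\partial_iB^\ell(x)\big)^2\leq4\,(1+C/b)\,B^\ell(x)\sum_y\big(h(y+e_i)-h(y)\big)^2k_i(x-y)\,.$$
We divide by $4B^\ell(x)$, integrate and sum over $i$ to get \eqref{smooth}.

A box is a closed cube $bz+[-\frac12,b-\frac12]^d$ with $z\in\Z^d$. For a union of boxes $U$, the
symbol $|U|$ denotes both its volume and its number of sites, and $\sum_U$ is a sum over its sites.
Since $k\geq cb^{-d}$ at distances of order $b$, we have for any box $Q$
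\begin{equation}\label{mass}
\sum_{y:\,\mathrm{dist}(y,Q)\leq b}\ell_N(y)\leq C\,b^d\,\min_QB\,.
\end{equation}

\noindent
{\bf The vacancy martingales.}
The next lemma says that, on average over $x$, the indicator $V_K(x)$ behaves like $\exp(-B(x)\cp K)$.
It holds for any initial law of the walk.

\begin{lemma*}[vacancy]
Let $K\in\cK$ or $K=\{0\}$, and let $M\geq1$, $\delta\in\,]0,1[$.
There exist random variables $X_K(x)\in[0,C_M]$, $x\in\Z^d$, with the following properties.

\noindent{\rm(a)} If $B(x)<M$, then $X_K(x)=V_K(x)\,e^{B(x)\cp K}$.

\noindent{\rm(b)} If $K=\{0\}$, $B(x)\geq M$ and $x\neq S_N$, then $X_K(x)\geq c\,V_K(x)\,e^{M\cp K}$.

\noindent{\rm(c)} For any deterministic union of boxes $U$, finite or not, any deterministic function
$w:U\to[-1,1]$ and any $z\geq C_Mb^2$,
$$P\Big(\Big|\sum_Uw\,(X_K-1)\Big|>\delta\sum_U(B\wedge M)+z\Big)\leq2\exp\big(-c_M\,\delta z/b^2\big)\,.$$
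\end{lemma*}

\noindent
We first build a test function. Let $\Gamma$ be the fundamental solution of $-\Delta/2d$ on $\R^d$.
The Green function of the walk satisfies $g(y)=\Gamma(y)+O(|y|^{-d})$ \cite[Theorem~4.3.1]{LL}, and
the probability to hit $K$ from $y$ is $u_K(y)=\sum_{z\in K}g(y-z)e_K(z)$.
Let $\chi$ be a smooth function equal to $1$ on $\{|y|\leq1\}$ and to $0$ on $\{|y|\geq2\}$.
We write $c_K=\cp K$ and we define on $\Z^d$
$$q=\chi(\cdot/b)\,u_K+\big(1-\chi(\cdot/b)\big)\,c_K\Gamma-c_K\,\Gamma*\omega_b\,,\qquad
\zeta(y)=(1+|y|)^{1-d}\,1_{\{|y|\leq b\}}+b\,k(y)\,.$$
Notice that $\sum\zeta\leq Cb$. We claim that, uniformly in $y$ and its neighbours $y'$,
\begin{gather}
q\leq1\,,\qquad q=u_K+O(1/b)\,,\qquad|q|\leq Cb\,\zeta\,,\qquad|q(y')-q(y)|\leq C\zeta(y)\,,\label{q1}\\
\pi q-q=c_K\,k\,\big(1+O(1/b)\big)\quad\text{outside }K\,.\label{q2}
\end{gather}
By Newton's theorem, the radial derivative of $H=\Gamma-\Gamma*\omega$ at distance $t$ is a constant times
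$t^{1-d}\int_{|z|>t}\omega$. Thus $H$ and its first three derivatives are $O(\omega)$ on $\{|z|\geq1/2\}$.
Together with the expansion of $g$, this gives \eqref{q1}.
For \eqref{q2}, we use that $\pi f-f-\Delta f/2d$ is bounded by the third derivatives of a smooth $f$, and that
$k=\omega_b(1+O(1/b))$. There are three regions.
If $|y|\leq b-1$, then $q=u_K-c_K\Gamma*\omega_b$ around $y$, where $u_K$ is harmonic outside $K$ and the third derivatives of
$\Gamma*\omega_b$ are $O(b^{-d-1})$.
If $|y|\geq2b+1$, then $q=c_Kb^{2-d}H(\cdot/b)$ around $y$, and $\Delta H/2d=\omega$.
In between, $q$ contains the additional term $\chi(\cdot/b)f$, where $f=u_K-c_K\Gamma$. There $f=O(b^{1-d})$, its increments are $O(b^{-d})$
and $\pi f-f=O(b^{-d-1})$. So this term contributes $O(b^{-d-1})$, and \eqref{q2} is proved.

We attach now to each site $x$ an approximate Donsker--Varadhan martingale, with test function $1-q(\cdot-x)$.
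Let $B_t(x)=\sum_{s<t}k(x-S_s)$ and
$$Y_t(x)=e^{c_KB_t(x)}\big(1-q(S_t-x)\big)\,,\qquad
\tau_x=N\wedge\inf\{t:S_t\in x+K\text{ or }B_t(x)\geq M\}\,.$$
We define $X_K(x)$ by (a) if $B(x)<M$, and by $X_K(x)=Y_{\tau_x}(x)$ otherwise.
Property (b) follows from \eqref{q1}, because $u_{\{0\}}\leq1-c$ outside the origin by transience.

On the event $\{t<\tau_x\}$, with $y=S_t-x$, the conditional expectation of $Y_{t+1}(x)-Y_t(x)$ given the past is
$$e^{c_KB_t(x)}\Big(\big(e^{c_Kk(y)}-1\big)\big(1-\pi q(y)\big)-(\pi q-q)(y)\Big)\,.$$
By \eqref{q2}, its absolute value is at most $C_Mk(y)(1/b+|\pi q(y)|)\leq C_Mb^{-2}\zeta(y)$.
By \eqref{q1}, the increment differs from its conditional expectation by at most $C_M\zeta(y)$. We set
$$A_t=\sum_{x\in U}\zeta(S_t-x)\,1_{\{t<\tau_x\}}\,,\qquad\Lambda=\sum_U(B\wedge M)\,.$$
Clearly $A_t\leq Cb$. In a box $Q\subset U$, let $x_Q$ be a site where $\tau_x$ is maximal. For any $y$, we have
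$\sum_{x\in Q}\zeta(y-x)\leq Cb^{d+1}k(y-x_Q)$. So the contribution of $Q$ to $\sum_tA_t$ is at most
$$Cb^{d+1}B_{\tau_{x_Q}}(x_Q)\leq Cb^{d+1}\big(B(x_Q)\wedge(M+1)\big)\leq Cb\sum_Q(B\wedge M)\,.$$
Therefore $\sum_tA_t\leq Cb\Lambda$ and $\sum_tA_t^2\leq Cb^2\Lambda$. It follows that
$$\Big|\sum_{x\in U}w(x)\big(Y_{\tau_x}(x)-Y_0(x)\big)-\cM_N\Big|\leq C_M\Lambda/b\,,$$
where $\cM$ is a martingale such that $\cM_0=0$ and $|\cM_{t+1}-\cM_t|\leq C_MA_t$.

It remains to compare $Y_{\tau_x}(x)-Y_0(x)$ with $X_K(x)-1$. We have $|Y_0(x)-1|=|q(S_0-x)|$.
If $B(x)<M$ and $V_K(x)=1$, then $\tau_x=N$ and $|X_K(x)-Y_N(x)|\leq C_M|q(S_N-x)|$.
These errors add up to at most $C_Mb^2$.
If $B(x)<M$ and $V_K(x)=0$, then $S_{\tau_x}\in x+K$, so $|Y_{\tau_x}(x)|\leq C_M/b$. By \eqref{mass}, there are at most
$C\Lambda$ such sites in $U$. Altogether,
$$\Big|\sum_Uw\,(X_K-1)-\cM_N\Big|\leq C_M(b^2+\Lambda/b)\leq\frac{z+\delta\Lambda}2\,.$$
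By Hoeffding's lemma, the processes $\exp\big(\pm\gamma\cM_t-C_M\gamma^2\sum_{s<t}A_s^2\big)$ are supermartingales.
We choose $\gamma=c_M\delta/b^2$, so that $C_M\gamma^2\sum_sA_s^2\leq\gamma\delta\Lambda/2$. Markov's inequality gives
$P(|\cM_N|>(z+\delta\Lambda)/2)\leq2e^{-\gamma z/2}$, and (c) is proved.
\smallskip

\noindent
{\bf The coarse graining.}
We fix $M$ large, and then $\delta$ small depending on $M$.
A box is low if $B\leq1/M$ on the whole box, high if $B\geq M$ on the whole box, and intermediate otherwise.
On an intermediate box we have $1/M'<B<M'$, where $M'=e^{\sqrt d}M$.
A cluster is a connected component of the union of the intermediate boxes.
When $r$ grows slowly, we cannot afford to record the positions of the small clusters. So we set
$$j_0=1\ \text{ if }r\geq(\ln N)^5\ \text{ (the thick case)}\,,\qquad
j_0=\lceil\ln N\rceil\ \text{ otherwise (the thin case)}\,,$$
and we define the layer $D$ as the union of the clusters having at least $j_0$ boxes.

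The clusters lie within distance $N^2$ of the origin. By the usual bound on lattice animals, there are at most
$\exp(Cj(1+\ln N/j_0))$ possible layers with $j$ boxes. On each of these boxes, $\ln B$ is bounded by $\ln M'$ and Lipschitz with
constant $1/b$. We can therefore partition the trajectories into classes, in such a way that within a class the layer $D$
is fixed and the functions $B$ differ on $D$ by a factor at most $e^\delta$, and that the number of classes with $|D|=jb^d$ is at most
\begin{equation}\label{count}
\exp\big(C_{M,\delta}\,j\,(1+\ln N/j_0)\big)=\exp\big(o(1)\,|D|/r^2\big)\,.
\end{equation}
The equality holds uniformly in $j$, because $b^d/r^2\geq c\,r^{1/4}$.
In each class we select one trajectory and we denote its function $B$ by $a$. A profile $\ell$ is compatible with the class if
$$e^{-\delta}a\leq B^\ell\leq e^\delta a\quad\text{on }D\,.$$
The compatible profiles form a convex set, which contains the local time of each trajectory of the class.

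We associate next a droplet to the class. Let
$$F(u)=\sqrt{\frac2d}\int_0^{\sqrt u}1_{\{2/M<t^2<M/2\}}\sqrt{W(t^2)}\,dt\,,\qquad\sigma_M=F(\infty)\,.$$
Then $\sigma_M$ increases to $\sigma$ as $M\to\infty$. A point of the topological boundary of $D$ lies in a low box or in a high box
of the selected trajectory. Hence, for $\ell$ compatible, $F(B^\ell)$ is constant near this point, with a value $0$ or $\sigma_M$ which does not
depend on $\ell$. The vector field $1_D\nabla F(B^\ell)$ is thus locally a gradient. Since $\R^d$ is simply connected,
there is a unique Lipschitz function $f^\ell$ with compact support such that
\begin{equation}\label{prim}
\nabla f^\ell=1_D\,\nabla F(B^\ell)\,.
\end{equation}
For two compatible profiles we have $f^\ell-f^{\ell'}=1_D(F(B^\ell)-F(B^{\ell'}))$. So the droplet
$$\Omega=\{x\notin D:f^\ell(x)=\sigma_M\}$$
depends only on the class. It is a union of bounded components of $\R^d\setminus D$, hence a union of boxes up to their faces.
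In the thick case, a trajectory of the class has $f^{\ell_N}=F(B)$. Then $\Omega$ is the union of its high boxes,
and the union $U$ of its low boxes also depends only on the class.

\begin{lemma*}[regular trajectories]
Outside a negligible event, any trajectory such that $|\partial R_N|\leq m$ has the following properties, where
$D,a,\Omega$ refer to its class. First,
\begin{equation}\label{rA}
|D|\leq C_Mm\,,\qquad\int_DW(a)\leq(1+C_M\delta)\,m\,.
\end{equation}
Second, in the thick case,
\begin{equation}\label{rB}
\int_DW(a)+\nu\int_UB\leq(1+C/M+C_M\delta)\,m\,.
\end{equation}
Third, if $m\ll N$ and $|\Omega|\leq Mn^d$, then
\begin{equation}\label{rC}
|R_N\,\triangle\,(\Omega\cap\Z^d)|\leq n^d/M\,,\qquad\int_\Omega B\geq(1-\delta)N\,.
\end{equation}
\end{lemma*}

\noindent
For each class, we shall apply the vacancy lemma a bounded number of times, always with $z=\delta(m+|D|)$.
By \eqref{count}, the exceptional events of all the classes have a total probability at most
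$C\exp(-c_{M,\delta}\,m/b^2)$. This is negligible since $b\ll r$. We work outside these events.

We start with the region $D$, the level $M'$ and the weights $w=e^{-a\cp K}$, $K\in\cK$. Since $|B-a|\leq C_M\delta$ on $D$,
formula \eqref{inex} yields
\begin{equation}\label{lay}
\Big|\,|\partial R_N\cap D|-\int_DW(a)\,\Big|\leq C_M\,\delta\,(m+|D|)\,.
\end{equation}
As $W(a)\geq c_M$ on $D$ and $\delta$ is small, we obtain \eqref{rA}.

Suppose that we are in the thick case. We apply the vacancy lemma to the low region $U$, with the level $M$ and $w=1$.
On $U$ we have $B\leq1/M$, hence
$$X_K-1=V_K-1+B\cp K+O\big((B+1-V_K)/M\big)\,.$$
By \eqref{mass}, $\sum_U(1-V_K)\leq C\sum_UB$. We combine these expansions with the signs of \eqref{inex},
recalling that $W(0)=0$ and $W'(0)=\nu$, and we get
$$\Big|\,|\partial R_N\cap U|-\nu\int_UB\,\Big|\leq C\Big(\frac1M+\delta\Big)\int_UB+C_M\delta\,m\,.$$
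Thus $\int_UB\leq Cm$, and adding \eqref{lay} gives \eqref{rB}. With \eqref{mass} and \eqref{rA}, we see also that
$|R_N\setminus\Omega|$ and $\int_{\Omega^c}B$ are at most $C_Mm$.
We apply finally the vacancy lemma to $\Omega$, with $K=\{0\}$, the level $M$ and $w=1$. Taking $\delta\leq1/M$, property (b) shows that
the number of unvisited sites in $\Omega$ is at most $Ce^{-cM}|\Omega|+C_Mm$. If $m\ll N$, then $m\ll n^d$, and \eqref{rC} follows.

It remains to prove \eqref{rC} in the thin case. For a cluster $G$ with fewer than $j_0$ boxes, let $f_G$ be the compactly supported
primitive of $1_G\nabla F(B)$. It vanishes outside the smallest rectangular parallelepiped containing $G$, and
$$f^{\ell_N}=F(B)-\sum_Gf_G\,.$$
Let $x\notin D$, and consider the boxes within distance $2\sqrt d\,j_0b$ of $x$. If all of them are low, then $f^{\ell_N}(x)=0$ and $x\notin\Omega$.
If none of them is low, then any small cluster $G$ whose parallelepiped contains $x$ is bordered by high boxes only, so
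$f_G=(F(B)-\sigma_M)1_G$. Whether $x$ lies in a small cluster or in a high box, we get $f^{\ell_N}(x)=\sigma_M$, that is, $x\in\Omega$.

By \eqref{mass}, a low box contains an unvisited site. A box which is not low is within distance $Cb\ln N$ of $R_N$.
Let $L=(\ln N)^5$, which is much larger than $b\ln N$. We have shown that each point of $\Omega$ is within distance $L$ of $R_N$,
and that each point outside $\Omega\cup D$ is within distance $L$ of an unvisited site. The sites of the symmetric difference in \eqref{rC} are therefore
in $D$ or within distance $L$ of $\partial R_N$. Their number is at most $C_ML^dm\leq C_ML^{d+1}n^{d-1}\ll n^d$.

For the second half of \eqref{rC}, we call a time $t<N$ exposed if $S_t$ is within distance $2L$ of a site which has not been visited yet.
The mass of $k$ beyond distance $L$ is less than $1/N$, so
$$\int_{\Omega^c}B\leq M'|D|+1+|\{\text{exposed times}\}|\,.$$
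After an exposed time, by the local limit theorem, the walk discovers a new site within $\lceil L^2\rceil$ steps with conditional probability
at least $cL^{-d}$. We consider the successive exposed times, waiting $\lceil L^2\rceil$ steps after each of them before we look for the next.
By the binomial deviation bound, outside an event of probability $\exp(-c\delta NL^{-d-2})$, the presence of $\delta N/2$ exposed times implies
that $|R_N|\geq c\delta NL^{-d-2}$. This exceptional event is negligible, since $v=N/n^2$.
On the other hand, $|R_N|\leq2Mn^d\leq2MNL/n$. So there are fewer than $\delta N/2$ exposed times, and the lemma is proved.
\smallskip

\noindent
{\bf The upper bounds in (i).}
Suppose that $m\ll N$. By the last lemma, we need only consider the classes which satisfy \eqref{rA}, and in these classes the
trajectories which satisfy \eqref{rC} when $|\Omega|\leq Mn^d$. By \eqref{count}, there are $e^{o(v)}$ such classes. We fix one of them, and
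we let $tn$ be the radius of the ball having the volume of $\Omega$.

Let $\ell$ be a compatible profile and let $\phi=\sqrt{B^\ell}$. For $0<s<\sigma_M$, the set $\{f^\ell>s\}$ contains $\Omega$.
The coarea formula, the isoperimetric inequality, \eqref{prim} and the Cauchy--Schwarz inequality give
$$\sigma_M\,s_d\,(tn)^{d-1}\leq\int|\nabla f^\ell|\leq
2\Big(\int_DW(\phi^2)\Big)^{1/2}\Big(\frac1{2d}\int_D|\nabla\phi|^2\Big)^{1/2}\,.$$
By \eqref{rA} and compatibility, $\int_DW(\phi^2)\leq(1+C_M\delta)m$, whence
\begin{equation}\label{surf}
\frac1{2d}\int_D|\nabla\phi|^2\geq(1-C_M\delta)\,\tfrac14\,\sigma_M^2s_d^2\,t^{2d-2}\,v\,.
\end{equation}
If $|\Omega|>Mn^d$, then \eqref{surf}, \eqref{smooth} and the minimax lemma show that the class has probability at most
$e^{-(\kappa+2)v}$, provided that $M$ is large.

If $|\Omega|\leq Mn^d$, we add the convex constraint $\int_\Omega B^\ell\geq(1-\delta)N$.
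The boundary of $\Omega$ lies in $D$, where $\phi^2<2M'$. So $(\phi-\sqrt{2M'})^+$ belongs to $H^1_0(\Omega)$.
Its squared norm in $L^2(\Omega)$ is at least $(1-2\delta)N$, because $n^d\ll N$.
Let $\cA(\Omega)$ be the infimum of $|\Omega\triangle\Omega'|/|\Omega|$ over the balls $\Omega'$ of radius $tn$.
The quantitative Faber--Krahn inequality \cite{BDV} states that the principal Dirichlet eigenvalue of $-\Delta/2d$ in the open set $\Omega$
is at least $\lambda(tn)^{-2}(1+c\cA(\Omega)^2)$. Therefore
$$\frac1{2d}\int_\Omega|\nabla\phi|^2\geq(1-2\delta)\,\lambda t^{-2}\big(1+c\cA(\Omega)^2\big)\,v\,.$$
The sets $D$ and $\Omega$ are disjoint, so this bound adds to \eqref{surf}. By \eqref{smooth} and the minimax lemma, the
trajectories under consideration in the class have probability at most
\begin{equation}\label{class}
\exp\Big(-(1-C_M\delta)\,\frac{\sigma_M^2}{\sigma^2}\,
\Big[\lambda t^{-2}\big(1+c\cA(\Omega)^2\big)+\tfrac14\sigma^2s_d^2\,t^{2d-2}\Big]\,v+o(v)\Big)\,.
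\end{equation}
The bracket is at least $\kappa$. We sum over the classes, and we send $N$ to $\infty$, then $\delta$ to $0$, then $M$ to~$\infty$.
This gives the upper bound for the first limit in (i).

Suppose in addition that $\Delta_N(\rho n)\geq\eta$. For $M$ large, \eqref{rC} implies that $|t-\rho|+\cA(\Omega)$ is bounded from below by a positive
number depending only on $\eta$ and $d$. Since $\rho$ is the unique minimiser of \eqref{cost}, the bracket in \eqref{class} is then at least
$\kappa+c(\eta)$, for some $c(\eta)\in\,]0,1]$. The same limits yield the second statement of (i).
\smallskip

\noindent
{\bf The upper bound in (ii).}
We check first the properties of $I$. It is non--increasing. It is finite, since $\int W(\phi^2)$ is at most the volume of the support of $\phi$.
We have $\nu u-W(u)\leq Cu^{1+2/d}$, so the Gagliardo--Nirenberg inequality gives $I(\theta)\geq c(\nu-\theta)$.

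For the continuity, let $\theta_0<\theta_1<\nu$ and $E_0<\infty$. In this paragraph, the constants may depend on these numbers.
We choose $u_0>0$ such that $W'\geq\theta_1$ on $[0,2u_0]$.
Let $\phi\geq0$ satisfy $\int\phi^2=1$, $\cE(\phi)\leq E_0$ and $\int W(\phi^2)=\theta\leq\theta_0$.
We claim that $\mu=\int\phi^21_{\{\phi^2\leq u_0\}}$ is at least $c$. Indeed, if $\mu\leq1/2$, then the
H\"older and Sobolev inequalities show that $\{\phi^2>u_0\}$ has volume at least $c$. The isoperimetric inequality then gives
$c\leq\int|\nabla(\phi^2\wedge u_0)|\leq C\sqrt\mu$.
For $s$ small, we define $\psi\geq0$ by
$$\psi^2=\phi^2-s\,\phi^2\big(1-\phi^2/2u_0\big)^+\,.$$
Then $\int\psi^2=1-s\gamma$ with $\mu/2\leq\gamma\leq1$, while $\int W(\psi^2)\leq\theta-\theta_1s\gamma$ and $\cE(\psi)\leq(1+Cs)\cE(\phi)$.
After a dilation of the space which restores the mass $1$, we have $\int W(\psi^2)\leq\theta-cs$ and still $\cE(\psi)\leq(1+Cs)\cE(\phi)$.
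Thus $I(\theta-cs)\leq(1+Cs)I(\theta)$ locally uniformly in $\theta$, and $I$ is continuous.

Now let $m=\theta N$. We are in the thick case, and $v$ is of order $N^{1-2/d}$.
To a class satisfying \eqref{rA}, we associate the set of the compatible profiles $\ell$ such that $B^\ell\leq1/M$ on $U$,
$B^\ell\geq M$ on $\Omega$, and \eqref{rB} holds with $B^\ell$ in place of $B$. This set is convex.
We use $W(u)\leq(\nu+C/M)u$ on $U$ and $W(u)\leq u/M$ on $\Omega$. Each profile of the set satisfies
$$\int W(B^\ell)\leq(\theta+C/M+C_M\delta)\,N\,.$$
After a change of scale by $N^{1/d}$, this implies that $\cE(\sqrt{B^\ell})\geq N^{1-2/d}I(\theta+C/M+C_M\delta)$.
We apply \eqref{smooth} and the minimax lemma to each of the $e^{o(v)}$ classes. The continuity of $I$ gives the upper bound in (ii).
\smallskip

\noindent
{\bf The lower bounds.}
Both lower bounds come from the next lemma. In its proof, the constants may depend on those of the hypotheses.

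\begin{lemma*}[tilting]
Let $\phi=\phi_N$ be non--negative, radial, non--increasing functions on $\R^d$. Suppose that, for some fixed $C_0$, the function $\phi$ is Lipschitz with
constant $C_0/r$, is constant on $\{|x|\leq n/C_0\}$ and vanishes on $\{|x|\geq C_0n\}$. Suppose also that
$$\int\phi^2\sim N\,,\quad\cE(\phi)=O(v)\,,\quad\limsup_{N\to\infty}\frac1m\int W(\phi^2)<1\,,\quad
\forall\gamma>0\quad\int_{\{\phi>0\}}e^{-\gamma\phi^2}=O(m)\,.$$
Then $\ln P(|\partial R_N|\leq m)\geq-\cE(\phi)-o(v)$.
\end{lemma*}

\noindent
By Jensen's inequality, the average of $\cD(\phi(z+\cdot))$ over $z\in[0,1]^d$ is at most $\cE(\phi)$. We pick $z$ such that
$\cD(\phi(z+\cdot))\leq\cE(\phi)$. Let $h$ be the restriction of $\phi(z+\cdot)$ to $\Z^d$, in which the values below $1/r$ are replaced by $0$.
This increases $\cD$ by at most $Cn^{d-1}/r^2=o(v)$. Comparing sums and integrals with the help of the Lipschitz bound, we get
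$$\sum h^2\sim N\,,\qquad\limsup_{N\to\infty}\frac1m\sum W(h^2)<1\,,\qquad\sum_{h>0}e^{-\gamma h^2}=O(m)\,.$$

Let $\tP$ be the law, up to time $N$, of the stationary Markov chain on $\{h>0\}$ with kernel $\widetilde\pi(x,y)=\pi(x,y)h(y)/\pi h(x)$.
It is reversible with respect to $\mu=h\,\pi h$. We have $\mu\leq Ch^2$, and the total mass of $\mu$ is $Z=\sum h^2-\cD(h)\sim N$.
Let $P'$ be the law of the simple random walk with the initial law $\mu/Z$. The variable $|\partial R_N|$ has the same law under $P$ and $P'$.
By stationarity, the relative entropy of $\tP$ with respect to $P'$ is
$$\frac NZ\sum\mu\,\ln\frac h{\pi h}\leq\frac NZ\,\cD(h)\leq\cE(\phi)+o(v)\,.$$
The entropy inequality gives, for any event $A$,
\begin{equation}\label{ent}
\tP(A)\,\ln\big(1/P'(A)\big)\leq\cE(\phi)+o(v)\,.
\end{equation}
So it is enough to prove that $\tP(|\partial R_N|\leq m)\to1$.

The Dirichlet form of the chain with respect to $\mu$ is
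$\cD_h(f)=\frac1{2d}\sum h(x)h(y)(f(x)-f(y))^2$, where the sum runs over the edges.
Let $p=2d/(d-2)$, and let $\bar f$ be the average of $f$ over the set where $h$ is maximal.
For $0<t<\max h^2$, the set $G_t=\{h^2>t\}$ consists of the sites of a Euclidean ball with radius of order $n$.
The Sobolev--Poincar\'e inequality bounds $\|(f-\bar f)1_{G_t}\|_p^2$ by $C$ times the sum of $(f(x)-f(y))^2$ over the edges of $G_t$.
(This discrete version follows from the continuous one by interpolation, since any site of $G_t$ is joined
to a site at depth $2d$ by a path of bounded length in $G_t$.)
We write $h^2=\int1_{G_t}\,dt$ and we use Minkowski's inequality in $\ell^{p/2}$. Since $h(x)^2\wedge h(y)^2\leq h(x)h(y)$, we obtain
\begin{equation}\label{sob}
\|h\,(f-\bar f)\|_p^2\leq C\,\cD_h(f)\,,\qquad\text{and therefore}\qquad\sum\mu\,(f-\bar f)^2\leq Cn^2\,\cD_h(f)\,.
\end{equation}

We draw two consequences. First, if $h(x)>0$ and $f(x)=0$, then $h(x)^2\bar f^{\,2}\leq C\cD_h(f)$. Since $h^2\leq CN/n^d$, it follows that
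$\sum\mu f^2\leq CN\,\cD_h(f)/h(x)^2$. The top eigenvalue of the kernel killed at $x$ is thus at most $1-c\,h(x)^2/N$.
By the Perron--Frobenius theorem it is also the norm of this kernel, whence
\begin{equation}\label{hole}
\tP(x\notin R_N)\leq Ce^{-c\,h(x)^2}\,.
\end{equation}

Second, fix $M\geq1$, and let $D$ now denote the union of the boxes which meet $\{0<h^2\leq M\}$. This last set is a spherical shell with at most $C_Mm$ sites.
So $|D|\leq C_Mm$, and $h^2\leq M+o(1)$ on $D$. Since $b\ll r$, the mean of $B(x)$ under $\tP$ is $h(x)^2+o(1)$, uniformly over the sites $x$ of $D$.
For a stationary reversible chain and a centred function $V$, the spectral theorem bounds the variance of $\sum_{t<N}V(S_t)$ by
$2N\langle V,(1-\widetilde\pi)^{-1}V\rangle_{\mu/Z}$. Hence the variance of $B(x)$ is at most
$$\frac{2N}Z\,\sup_f\ \frac1{\cD_h(f)}\Big(\sum_y\mu(y)\,k(x-y)\Big(f(y)-\frac1Z\sum\mu f\Big)\Big)^2\,.$$
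We insert $\bar f$ and we use \eqref{sob} and H\"older's inequality. The norm of $h\,k(x-\cdot)$ for the exponent conjugate to $p$ is at most $C_Mb^{1-d/2}$.
So the variance is at most $C_M(b^{2-d}+n^2/N)$, which tends to $0$.
Thus $B(x)-h(x)^2$ tends to $0$ in probability under $\tP$, uniformly over the sites of $D$.

We apply the vacancy lemma under $P'$, with the region $D$, the level $2M$, the weights $w=e^{-h^2\cp K}$ and $z=\delta m$.
Its exceptional events are negligible, so by \eqref{ent} their probability under $\tP$ tends to $0$.
By the previous paragraph and the boundedness of $X_K$, the mean of $\sum_D|wX_K-V_K|$ under $\tP$ is $o(m)$.
As $\delta$ is arbitrary, \eqref{inex} shows that
$$\frac1m\Big(|\partial R_N\cap D|-\sum_DW(h^2)\Big)\to0\qquad\text{in probability under }\tP\,.$$
A visited site outside $D$ satisfies $h^2>M$. By \eqref{hole} applied to its neighbours, the mean of $|\partial R_N\setminus D|$ under $\tP$ is at most
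$C\sum_{h^2>M}e^{-ch^2}\leq Ce^{-cM/2}m$. We use Markov's inequality and we send $M$ to $\infty$.
We conclude that $\tP(|\partial R_N|\leq m)\to1$, and the lemma is proved.

For the lower bound in (ii), let $\theta'<\theta$ and $\eta>0$. By symmetric decreasing rearrangement, truncation and mollification,
we can find a radial non--increasing Lipschitz function $\psi$, with compact support and constant near $0$, such that
$\int\psi^2=1$, $\int W(\psi^2)<\theta$ and $\cE(\psi)\leq I(\theta')+\eta$.
We apply the lemma to $\phi=\psi(\cdot/N^{1/d})$ with $m=\theta N$, and we use the continuity of $I$.

For the lower bound in (i), we build first the profile of the layer. Let $\eta>0$ be small and let $A$ be large.
We define a Lipschitz function $\xi$ on $\R$ as follows. It vanishes on $]-\infty,0]$ and it is equal to $\eta t$ on $[0,1]$.
It then solves $\xi'=\sqrt{2d\,W(\xi^2)}$ until the time $t_1$ when it reaches $A$. For $t\geq t_1$, it is equal to $A+\eta((1+t-t_1)^{1/4}-1)$.
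If $A$ is large enough, then the two integrals
$$e(\xi)=\frac1{2d}\int\xi'^{\,2}\,,\qquad w(\xi)=\int W(\xi^2)$$
are at most $\sigma/2+C\eta^2$. A linear change of the variable $t$ preserves their product, and we use it to ensure that
$s_d\rho^{d-1}w(\xi)=1-\eta$. After this change,
$$s_d\rho^{d-1}e(\xi)\leq\tfrac14\,\sigma^2s_d^2\,\rho^{2d-2}+C\eta\,.$$
Let $\psi$ be the principal eigenfunction of the ball of radius $\rho$, flattened near its maximum and normalised so that
$\int\psi^2=1$ and $\cE(\psi)\leq\lambda\rho^{-2}+\eta$. We set
$$\phi(x)=\xi\Big(\frac{\rho n-\max(|x|,\rho n/2)}r\Big)+\Big(\frac nr\Big)^{1/2}\psi\Big(\frac xn\Big)\,.$$
Recall that $n/r=N/n^d\to\infty$. The first term is $O((n/r)^{1/4})$, so $\int\phi^2\sim N$.
The gradient of the second term is $O((rn)^{-1/2})$, so the cross term in $\cE(\phi)$ is $O((r/n)^{1/4}v)$, and
$$\cE(\phi)\leq\big(s_d\rho^{d-1}e(\xi)+\cE(\psi)+o(1)\big)\,v\leq(\kappa+C\eta)\,v\,.$$
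For $t$ fixed, the value of $\phi$ at depth $tr$ below the sphere of radius $\rho n$ tends to $\xi(t)$.
Since $\xi$ grows like $t^{1/4}$ and $W$ decays exponentially, dominated convergence gives
$\int W(\phi^2)\sim s_d\rho^{d-1}w(\xi)\,m=(1-\eta)m$. The same growth gives $\int_{\{\phi>0\}}e^{-\gamma\phi^2}=O(m)$ for any $\gamma>0$.
The tilting lemma applies. We send $\eta$ to $0$, and the proof of the theorem is complete.
\smallskip

\noindent
{\bf The penalised walk.}
We prove finally the corollary. Let
$$m=\Big(\frac\kappa{d\beta}\Big)^{\frac d{d+1}}N^{\frac{d-1}{d+1}}\,.$$
The condition $N^{-2/d}\ll\beta\ll1$ means exactly that $m$ is in the window of (i). With this choice, $\beta m=\kappa v/d$ and
$\rho(Nm)^{1/2d}=\varrho_{N,\beta}$. For $s>0$ fixed, the theorem gives
$$\ln P\big(|\partial R_N|\leq sm\big)\sim-d\,s^{-1/d}\,\beta m\,.$$
The function $s+d\,s^{-1/d}$ attains its minimum $d+1$ only at $s=1$. The values $|\partial R_N|\geq(d+2)m$ contribute at most $e^{-(d+2)\beta m}$
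to $Z_{N,\beta}$. We split $[0,d+2]$ into short intervals, and we get $\ln Z_{N,\beta}\sim-(d+1)\beta m$, which is the announced formula.
We get also that, for any $\varepsilon>0$, the ratio $|\partial R_N|/m$ belongs to $[1-\varepsilon,1+\varepsilon]$ outside an event whose
probability under $P_{N,\beta}$ is exponentially small in $v$.

Let $\eta>0$. For $\varepsilon$ small, the inequality $\Delta_N(\varrho_{N,\beta})\geq\eta$ implies that
$\Delta_N((1+\varepsilon)^{1/2d}\varrho_{N,\beta})\geq\eta/2$. We apply the second statement of (i) to $(1+\varepsilon)m$.
The trajectories such that $\Delta_N(\varrho_{N,\beta})\geq\eta$ and $|\partial R_N|/m\in[1-\varepsilon,1+\varepsilon]$ contribute to $Z_{N,\beta}$ at most
$$\exp\Big(-(1-\varepsilon)\beta m-(1+\varepsilon)^{-1/d}\big(\kappa+c(\eta/2)+o(1)\big)v\Big)\,.$$
For $\varepsilon$ small enough, we conclude that $P_{N,\beta}(\Delta_N(\varrho_{N,\beta})\geq\eta)$ is exponentially small in $v\geq N^{1-2/d}$.

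Suppose that the last statement of the corollary fails for some $\eta$. Then there are $\beta_j\to0$ and an increasing sequence $N_j$ such that
$\beta_jN_j^{2/d}\to\infty$ and $P_{N_j,\beta_j}(\Delta_{N_j}(\varrho_{N_j,\beta_j})\geq\eta)\geq1/N_j$.
This contradicts the exponential bound that we have just obtained.

\end{document}
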